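# ON ESTIMATES UNDER MANY INDIVIDUAL PROBABILITY CONSTRAINTS: HOW MANY SAMPLING STAGES REMOVE THE LOGARITHM?

Claude

*Autonomous unpublished manuscript*

We study programs with $l$ individual probability constraints whose right-hand sides have unknown distributions. A total of $T\ge 3l\log l$ independent observations can be divided among the $l$ marginals in $R$ successive stages. We assume a deterministic Lipschitz objective, a Lipschitz error bound for the constraints, and densities bounded below near the relevant quantiles.

For convex constraints, or Lipschitz quasi convex ones, the best attainable mean error of the optimal value lies between constant multiples of
$$\sqrt{l/T}\,\bigl(1+R^{-3/2}\sqrt{\log l}\bigr)\qquad\text{and}\qquad \sqrt{l/T}\,\bigl(1+R^{-1}\sqrt{\log l}\bigr),$$
in the worst case over programs of arbitrary dimension. For strongly convex objectives the same holds for the mean squared error of the solution. Thus the exact order is $\sqrt{l\log l/T}$ for every fixed $R$, and $\sqrt{l/T}$ for $R\ge\sqrt{\log l}$. Without quasi convexity, no number of stages removes the logarithm from the worst-case error of the value, even with two variables.

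## 1. INTRODUCTION

A program with individual probability constraints involves its random right-hand side only through the one-dimensional marginals. These can be observed separately, and some of them more often than others. When there are many constraints, it matters how the observations are divided.

Let $E_n$ be the $n$-dimensional Euclidean space and $X\subset E_n$. Let $g,f_1,\dots,f_l$ be continuous functions on $X$, let $\xi_i$ have the distribution function $F_i$, and let $\alpha_i\in(0,1)$. We deal with the problem:

Find
$$\varphi(F)=\min\{g(x)\mid x\in X:\ P\{f_i(x)\le \xi_i\}\ge\alpha_i,\ i=1,\dots,l\}.\tag{1}$$
An optimal solution is denoted by $x(F)$.

The quantitative stability of programs with probability constraints is studied in [8, 10, 15]. Problem (1) is the case A.1 of Kaňková [10], who allows a separate sample size $N_i$ for each marginal. For independent observations, her Theorem 1 bounds the error of the value by a quantity of order $\sum_iN_i^{-1/2}$. Under strong convexity it bounds the squared error of the solution in the same way. If $\sum_i N_i=T$, this quantity is at least $l^{3/2}T^{-1/2}$. Passing to the maximum norm routinely improves it to $\sqrt{l\log l/T}$, see (5). We ask how much further one can go.

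An *$R$-stage procedure with budget $T$* knows the data of (1) except $F$. In each stage it decides, from the earlier observations and possibly at random, how many new independent observations of each $\xi_i$ to take. It takes at most $T$ in all and returns estimates $\hat\varphi$ and $\hat x$. Sample sizes fixed in advance, as in [10], correspond to $R=1$.

The closest earlier results concern the selection of the best of $l$ populations. This corresponds to one variable and the constraints $x\le\xi_i$. There, sequential sampling removes the logarithm, and the resulting order is optimal [2, 6, 12]. Very few stages are needed: $R$ stages replace $\log l$ by its $R$-fold iterate, and $O(\log^*l)$ stages remove it [1, 9]. Related savings are known for matroids [4] and for Boolean functions with short certificates [11]. Linear programs with an unknown right-hand side are treated in [16], by instance-dependent bounds that keep the logarithm of the number of constraints.

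Under the assumptions of Section 2 we prove three results.

- The order $\sqrt{l/T}$ is attained in $\lceil\sqrt{\log l}\,\rceil$ stages, in every dimension, for convex or Lipschitz quasi convex constraints (Theorem 1).
- This order is optimal, and the iterated logarithms of [1, 9] do not extend to (1). Even for linear constraints, a fixed number of stages gains only a constant factor in the worst case, and the optimal order needs at least a multiple of $(\log l)^{1/3}$ stages (Theorem 2). This is the main result.
- For constraints that are not quasi convex, which [10] also admits, the order $\sqrt{l\log l/T}$ cannot be improved at all (Theorem 3).

Several ingredients are borrowed. Giving more weight to violated constraints is Clarkson's idea [5]. Theorem 2 uses pointer chasing [13], which was combined with error-correcting codes in [3], and the coset coding of [14]. Theorem 3 adapts the lower bound for parity with noisy queries [7].

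## 2. PROBLEM ANALYSIS

We put
$$\mathcal K_i(z_i)=\{x\in X: f_i(x)\le z_i\},\qquad \mathcal K(z)=\bigcap_i\mathcal K_i(z_i),$$
$$k_i=\sup\{z_i:P\{\xi_i\ge z_i\}\ge\alpha_i\}.$$
The feasible set of (1) is then $\mathcal K(k)$. Let intervals $Z_i=[\underline z_i,\overline z_i]$ and positive constants $L,C,L_f,\rho,\vartheta$ be known. We use the following assumptions.

**S.1** $X$ is convex and compact, and $g$ is $L$-Lipschitz on $X$.

**S.2** For all $z\ge\underline z$ and $x\in X$, the set $\mathcal K(z)$ is nonempty and
$$\operatorname{dist}(x,\mathcal K(z))\le C\max_i\,(f_i(x)-z_i)_+ .\tag{2}$$

**C.1** All $f_i$ are convex. In this case we put $\Lambda=LC$.

**C.2** All $f_i$ are quasi convex and $L_f$-Lipschitz. In this case we put $\Lambda=LC^2L_f$.

**C.3** The function $g(x)-\rho\|x\|^2$ is convex.

**D** Each $F_i$ is continuous and has a density at least $\vartheta$ on $Z_i$, and $k_i\in Z_i$.

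Assumption S.2 follows from global versions of the systems i.2 and i.3 of [10].

First, let the $f_i$ be convex, and let $f_i(x^0)\le\underline z_i-\sigma$ for all $i$, some $x^0\in X$ and some $\sigma>0$. Moving $x$ towards $x^0$ gives (2) with $C=\operatorname{diam}X/\sigma$.

Second, suppose that at each point of $X\setminus\mathcal K(\underline z)$ there is a unit direction in which short steps stay in $X$ and lower all $f_i$ at a rate at least $\gamma_2$. For $0<\gamma'<\gamma_2$, a minimizer of $\max_i(f_i(y)-z_i)_++\gamma'\|y-x\|$ over $y\in X$ then lies in $\mathcal K(z)$. This gives $C=1/\gamma_2$.

Throughout, $A,c,c_0,c_1,l_0$ denote positive absolute constants. The values of $A$ and $c$ may change between occurrences.

Let $q_{i,s}$ be the empirical version of $k_i$ from the first $s$ observations of $\xi_i$, projected onto $Z_i$. For $T\ge3l$ and $\nu\ge1$ we define
$$m=\frac{T}{3l},\qquad \varepsilon=\frac1{\vartheta\sqrt m},\qquad e_i(\nu)=\frac1\varepsilon\sup_{s\ge m\nu}|q_{i,s}-k_i|,$$
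$$U_i=\sup_{\nu\ge1}\nu^2(e_i(\nu)-1)_+,\qquad V_i=\sup_{\nu\ge1}\sqrt\nu\,(e_i(\nu)-1)_+ .$$

**Lemma 1.** If D is fulfilled, then
$$P\{e_i(\nu)>u\}\le2e^{-2\nu u^2},\qquad u>0,\tag{3}$$
$$\mathsf Ee_i(1)\le2,\qquad \mathsf EU_i\le A,\qquad \mathsf E\max_iV_i\le1+\sqrt{\log l}.\tag{4}$$

Proof. If $q_{i,s}>k_i+\varepsilon u$, then $k_i+\varepsilon u\in Z_i$, and the relative frequency of $\{\xi_i\ge k_i+\varepsilon u\}$ exceeds its probability by at least $w=\vartheta\varepsilon u$. Let $S_s$ be the centred count of this event. By Hoeffding's lemma, $\exp(4wS_s-2sw^2)$ is a supermartingale. Its maximal inequality gives
$$P\{S_s\ge sw\text{ for some }s\ge m\nu\}\le e^{-2m\nu w^2}=e^{-2\nu u^2}.$$
The other side is treated in the same way, which proves (3).

For $\nu\in[2^j,2^{j+1}]$ we have $e_i(\nu)\le e_i(2^j)$, and (3) gives
$$P\{e_i(2^j)>1+u\}\le 2e^{-2^{j+1}}e^{-2^{j+1}u^2}.$$
Summing over $j\ge0$, we obtain $\mathsf EU_i\le\sum_j2\cdot4^{j+1}e^{-2^{j+1}}$ and $P\{V_i>u\}\le e^{-u^2}$. Integration and a union bound give (4). □

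Under S.1 and S.2, the function $z\mapsto\min_{\mathcal K(z)}g$ is $LC$-Lipschitz in the maximum norm. So, by (3), substituting the quantiles $q_{i,\lceil m\rceil}$ gives a one-stage estimate with
$$\mathsf E|\hat\varphi-\varphi(F)|\le A\,\frac{LC}{\vartheta}\sqrt{\frac{l\log(2l)}T}.\tag{5}$$
This bound needs no convexity of $g$ or the $f_i$. To go beyond it we use an exact penalty.

**Lemma 2.** If

1. S.1, S.2 and D are fulfilled and $g$ is convex,
2. C.1 or C.2 is fulfilled,

then there are known continuous functions $h_i$ on $X\times Z_i$ such that $h_i(\cdot,z_i)-g$ is convex, $h_i(x,\cdot)$ is $\Lambda$-Lipschitz, and
$$\varphi(F)=\min_{x\in X}\max_ih_i(x,k_i)=\max_ih_i(x(F),k_i).\tag{6}$$

Proof. Under C.1 take $h_i=g(x)+LC(f_i(x)-z_i)_+$. Under C.2 take $h_i=g(x)+LCL_f\operatorname{dist}(x,\mathcal K_i(z_i))$. In the second case the sets $\mathcal K_i(z_i)$ are convex. Applying (2) with the other coordinates of $z$ large shows that they are $C$-Lipschitz in $z_i$ for the Hausdorff distance.

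In both cases
$$\max_ih_i(x,k_i)\ge g(x)+L\operatorname{dist}(x,\mathcal K(k))\ge\varphi(F),$$
and the left-hand side equals $g(x)$ on $\mathcal K(k)$. □

## 3. ESTIMATES IN SEVERAL STAGES

For $\nu\in[1,\infty)^l$ and $d\in[0,\infty)^l$ we put
$$\|d\|_\nu=\max\Bigl\{\frac1l\sum_i\nu_i^2d_i,\ \frac1R\max_i\sqrt{\nu_i}\,d_i\Bigr\}.$$
The procedure starts with $\nu^1=(1,\dots,1)$. Stage $r=1,\dots,R$ has three steps.

a) Extend the sample of each $\xi_i$ to the size $\lceil m\nu_i^r\rceil$. Let $q_i^r$ be its projected quantile.

b) Find a (measurably chosen) minimizer $(x_r,t_r)\in X\times E_1$ of the convex coercive function
$$t+4\,\bigl\|\bigl((h_i(x,q_i^r)-t)_+\bigr)_{i\le l}\bigr\|_{\nu^r}.$$
Denote the minimum by $\Psi_r$.

c) Put
$$d_i^r=(h_i(x_r,q_i^r)-t_r)_+,\qquad \pi_r=\|d^r\|_{\nu^r}+\Lambda\varepsilon,\qquad \nu_i^{r+1}=\nu_i^r+\frac{(\nu_i^r)^2d_i^r}{R\pi_r}.$$

With the weights $\omega_r=\pi_r^{-1}/\sum_{j=1}^R\pi_j^{-1}$, the estimates are
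$$\hat x=\sum_r\omega_rx_r,\qquad \hat\varphi=\sum_r\omega_r\Psi_r .$$

In words, each stage may violate a few empirical constraints, and these are then observed more often. The proof shows that no constraint can be violated much on average over the stages.

**Theorem 1.** Let $R\ge1$ and $T\ge3l$. If the assumptions 1 and 2 of Lemma 2 are fulfilled, then the procedure takes at most $T$ observations and
$$\mathsf E|\hat\varphi-\varphi(F)|\le A\,\frac\Lambda\vartheta\sqrt{\frac lT}\Bigl(1+\frac{\sqrt{\log l}}R\Bigr).\tag{7}$$
If, moreover, C.3 is fulfilled, then also
$$\mathsf E\|\hat x-x(F)\|^2\le A\,\frac\Lambda{\rho\vartheta}\sqrt{\frac lT}\Bigl(1+\frac{\sqrt{\log l}}R\Bigr).\tag{8}$$

Proof. By the first term of $\|\cdot\|_\nu$, each update increases $\sum_i\nu_i$ by at most $l/R$. So at most $2lm+l\le T$ observations are taken.

Fix $i$ and $r$, and write $\nu=\nu_i^r$ and $a=\nu d_i^r/(R\pi_r)$. Then $\nu_i^{r+1}=\nu(1+a)$. The second term of $\|\cdot\|_\nu$ gives $a/\nu\le\nu^{-1/2}$. Since $\nu\ge1$ and $1-(1+a)^{-1/2}\ge\frac14\min(a,1)$, we obtain
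$$\frac{d_i^r}{R\pi_r}=\frac a\nu\le\frac{\min(a,1)}{\sqrt\nu}\le4\Bigl((\nu_i^r)^{-1/2}-(\nu_i^{r+1})^{-1/2}\Bigr).$$
Summation gives $\sum_rd_i^r/\pi_r\le4R$, which is the same as $\sum_r\omega_rd_i^r\le4\sum_r\omega_r\pi_r$.

We have $h_i(x_r,q_i^r)\le t_r+d_i^r$ and $t_r+4\pi_r=\Psi_r+4\Lambda\varepsilon$. The convexity and the Lipschitz property of $h_i$ therefore give
$$h_i(\hat x,k_i)\le\hat\varphi+\Lambda\varepsilon\,(4+e_i(1)),\qquad i=1,\dots,l.\tag{9}$$

We take expectations in (9) before taking the maximum over $i$. With $\bar x=\mathsf E\hat x\in X$, Jensen's inequality, (4) and (6) give
$$\varphi(F)\le\max_ih_i(\bar x,k_i)\le\mathsf E\hat\varphi+6\Lambda\varepsilon.\tag{10}$$

For the opposite direction, insert $x=x(F)$ and $t=\varphi(F)+\Lambda\varepsilon$ in step b). Then $(h_i(x,q_i^r)-t)_+\le\Lambda\varepsilon(e_i(\nu_i^r)-1)_+$. Hence every $\Psi_r$, and so also $\hat\varphi$, is at most
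$$\varphi(F)+\Lambda\varepsilon S,\qquad\text{where } S=1+\frac4l\sum_iU_i+\frac4R\max_iV_i.\tag{11}$$
Since $|u|=2u_+-u$, relations (10) and (11) imply $\mathsf E|\hat\varphi-\varphi(F)|\le\Lambda\varepsilon(2\mathsf ES+6)$. Now (7) follows from (4).

Under C.3 the two inequalities used in (10) improve to
$$\max_ih_i(\bar x,k_i)\ge\varphi(F)+\rho\|\bar x-x(F)\|^2,$$
$$\mathsf Eh_i(\hat x,k_i)\ge h_i(\bar x,k_i)+\rho\,\mathsf E\|\hat x-\bar x\|^2 .$$
With (9) and (11) they give $\rho\,\mathsf E\|\hat x-x(F)\|^2\le\Lambda\varepsilon(\mathsf ES+6)$, which proves (8). □

## 4. LOWER BOUNDS

From now on $\alpha_i=\frac12$, $Z_i=[-1,1]$ and $\vartheta=\frac14$. Given $\gamma\in(0,\frac12]$ and signs $b\in\{-1,1\}^l$, let $F_i$ have the density $(1+\gamma b_i)/2$ on $[-1,0)$ and $(1-\gamma b_i)/2$ on $[0,1]$. Then D holds and
$$k_i=-\Delta b_i,\qquad \Delta=\frac\gamma{1+\gamma}\in\Bigl[\frac{2\gamma}3,\frac13\Bigr].$$

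The variable $-\operatorname{sign}\xi_i$ has mean $\gamma b_i$, and we call it a *coin*. The modulus $|\xi_i|$ is uniform and independent of the coin, so it can be counted as part of the randomization of the procedure. The *record* of a procedure consists of its randomization, the components it has observed, and their coins. Distances between laws are always total variation distances. To bound them, we may condition on the randomization. We write
$$\lambda=\log\frac{1+\gamma}{1-\gamma}\le3\gamma .$$

**Definition 1.** A *hard pair with gap $\kappa>0$* for $(l,R,T)$ consists of a value of $\gamma$, a number $v_0$, a function $v$ on $E_l$ and two distributions $\Pi_0,\Pi_1$ of $b$, such that

1. $v$ is a maximum of finitely many convex combinations of the coordinates,
2. $v(\Delta b)\le v_0$ under $\Pi_0$, and $v(\Delta b)\ge v_0+\kappa$ under $\Pi_1$,
3. for every $R$-stage procedure with budget $T$, the laws of the record under $\Pi_0$ and $\Pi_1$ are at distance at most $\frac12$.

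**Lemma 3.** If a hard pair with gap $\kappa$ exists, then there is a problem (1) with $n=l+2$, a polytope $X$ and linear $f_i$, which fulfils S.1, S.2 and C.3 with $L=10$ and $C=\rho=1$, and for which every $R$-stage procedure with budget $T$ has
$$\sup_F\mathsf E|\hat\varphi-\varphi(F)|\ge c\kappa,\qquad\sup_F\mathsf E\|\hat x-x(F)\|^2\ge c\kappa.$$
Here and below the suprema are over all $F$ fulfilling D.

Proof. Definition 1 forces $|v_0|\le\frac13$ and $\kappa\le\frac23$. Put $W=\{w\in[-1,1]^l:v(w)\le0\}$ and $\sigma=\sqrt{\kappa/(16l)}$. For $x=(y,t,\tau)$ in $X=\sigma W\times[-3,3]\times[0,1]$ define
$$f_i(x)=-y_i/\sigma-t,\qquad g(x)=(t-v_0-\sqrt\kappa\,\tau)_++\|y\|^2+(t-v_0)^2+\tau^2 .$$
Assumptions S.1 and C.3 are immediate. Increasing $t$ by the largest violation restores feasibility and stays in $X$, which gives S.2.

The constraints read $y/\sigma+t\mathbf 1\ge\Delta b$. They imply $t\ge v(\Delta b)$. Conversely, every $t\in[v(\Delta b),3]$ is feasible together with $y/\sigma=\Delta b-v(\Delta b)\mathbf 1$.

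Under $\Pi_0$ we can therefore take $t=v_0$ and $\tau=0$. So $\varphi(F)\le\kappa/16$, and the optimal $\tau$ is at most $\sqrt\kappa/4$. Under $\Pi_1$ every feasible point has $t-v_0\ge\kappa$. So the optimal $\tau$ equals $\sqrt\kappa/2$, and $\varphi(F)\ge3\kappa/4$.

Comparing $\hat\varphi$, or the last coordinate of $\hat x$, with the midpoint of the corresponding gap gives a test between $\Pi_0$ and $\Pi_1$. Every such test errs with probability at least $\frac14$ under one of the two distributions. □

**Proposition 1.** If $l\ge l_0$, $T\ge3l\log l$ and $1\le R\le(\log l)^{1/3}$, then there is a hard pair with gap
$$\kappa\ge c\sqrt{\frac{l\log l}{R^3T}}.$$

Proposition 1 is proved in the Appendix.

**Theorem 2.** Let $l\ge3$, $R\ge1$ and $T\ge3l\log l$. There is a problem (1), depending on $l,R,T$, such that

1. $n=l+2$, $X$ is a polytope and the $f_i$ are linear,
2. S.1, S.2 and C.3 are fulfilled with $L=10$ and $C=\rho=1$,
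3. for every $R$-stage procedure with budget $T$, both $\sup_F\mathsf E|\hat\varphi-\varphi(F)|$ and $\sup_F\mathsf E\|\hat x-x(F)\|^2$ are at least
$$c\sqrt{\frac lT}\Bigl(1+\frac{\sqrt{\log l}}{R^{3/2}}\Bigr).\tag{12}$$

Proof. If $l\ge l_0$ and $R^3\le\log l$, we apply Proposition 1 and Lemma 3. Otherwise the bracket in (12) is bounded by an absolute constant, and the classical example (cf. [12]) suffices.

Take $v(\mu)=\max_i\mu_i$ and $\gamma=\frac13\sqrt{l/T}$. Under $\Pi_0$ all signs are $-1$. Under $\Pi_1$ one uniformly chosen sign is $+1$. The gap is $2\Delta$. The Kullback–Leibler divergence of the record under $\Pi_0$ from the record with the $i$-th sign changed is $\gamma\lambda\,\mathsf E_{\Pi_0}N_i$, where $N_i$ counts the observations of $\xi_i$. By Pinsker's and Jensen's inequalities, the distance in Definition 1 is at most $\sqrt{\gamma\lambda T/(2l)}<\frac12$. Lemma 3 applies again. □

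## 5. CONSTRAINTS THAT ARE NOT QUASI CONVEX

The following fact is used here and in the Appendix. Suppose that components are arranged in pairs with signs $(\beta_j,-\beta_j)$, where the $\beta_j$ are independent and uniform. Up to a known sign, observing either member of pair $j$ gives a coin with mean $\gamma\beta_j$. The likelihood factorizes for every sampling rule. Consequently, given the record, the $\beta_j$ are independent, with log-odds
$$Y_j=\lambda\cdot(\text{sum of the coins of pair }j).\tag{13}$$

**Theorem 3.** Let $l\ge l_0$ and $T\ge3l\log l$. There is a problem (1), depending on $l,T$, such that

1. $n=2$, $X$ is a rectangle, $g$ is linear and the $f_i$ are $\sqrt2$-Lipschitz,
2. S.1 and S.2 are fulfilled with $L=C=1$,
3. every procedure with budget $T$, with any number of stages, has
$$\sup_F\mathsf E|\hat\varphi-\varphi(F)|\ge c\sqrt{l\log l/T}.$$

Proof. Form $s=\lfloor l/2\rfloor$ pairs, give a leftover component the sign $-1$, and put $\gamma^2=s\log s/(48T)$. Let $\mathcal B$ be the set of paired sign vectors with $\prod_j\beta_j=1$.

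Let $w:[0,y_0]\to[-1,1]^l$ be a 1-Lipschitz path whose image is the union of the segments joining $-\mathbf 1$ to the points $\Delta b'$, $b'\in\mathcal B$. Put
$$X=[0,y_0]\times[-3,3],\qquad g(y,t)=t,\qquad f_i(y,t)=-w_i(y)-t.$$
Assumption S.2 holds as in Lemma 3. Each point of the path lies coordinatewise below some $\Delta b'$, so
$$\varphi(F)=\Delta\min_{b'\in\mathcal B}\max_i(b_i-b_i').$$
For paired $b$ this equals $0$ if $\prod_j\beta_j=1$, and $2\Delta$ otherwise. It remains to show that the laws of the record, given the two values of the product, are at distance at most $\frac12$.

Put $\bar Y=s^{-1}\sum_j|Y_j|$. By (13), this distance equals
$$\mathsf E\prod_j\tanh(|Y_j|/2)\le\mathsf E\exp\Bigl(-\sum_je^{-|Y_j|}\Bigr)\le\mathsf E\exp\bigl(-se^{-\bar Y}\bigr).$$
Furthermore,
$$\sum_j\mathsf E\,Y_j\tanh(Y_j/2)=\sum_j\mathsf E\,\beta_jY_j\le\gamma\lambda T.$$
Since $u\tanh(u/2)\ge|u|-1$, we get $\mathsf E\bar Y\le1+\frac1{16}\log s\le\frac18\log s$ for large $l$. Hence $P\{\bar Y>\frac12\log s\}\le\frac14$, and the distance is at most $\frac14+e^{-\sqrt s}\le\frac12$. □

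## 6. CONCLUSION

Under S.1, S.2 and D, with fixed constants, large $l$ and $T\ge3l\log l$, the best worst-case error of the optimal value has the following order.

| Data of the problem | any fixed $R$ | $R\ge\sqrt{\log l}$ |
|---|---|---|
| $g$ convex, and C.1 or C.2 | $\sqrt{l\log l/T}$ | $\sqrt{l/T}$ |
| no convexity assumed | $\sqrt{l\log l/T}$ | $\sqrt{l\log l/T}$ |

Under C.3 the first row also holds for the squared error of the solution. A deterministic objective belongs to the cases A.2 and A.3 of [10] as well, so the lower bounds apply to those cases too.

In the first row, the number of stages needed for the order $\sqrt{l/T}$ lies between multiples of $(\log l)^{1/3}$ and $(\log l)^{1/2}$. We have not determined the exact exponent. The examples of Theorem 2 have $l+2$ variables, and the theorem makes no claim for a bounded number of variables.

## APPENDIX

We prove Proposition 1. The components are divided into levels, and each level stores the address at which the next level has to be read. A code makes every false address costly, so the maximum defining $v$ must follow the true chain. The same code makes observations nearly useless if they were taken before the address was known.

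**Lemma A.1.** For all large $s$ there are at least $2^{s/4}$ nonempty sets $\mathcal C_u\subset\{0,1\}^s$ such that

1. words from different sets differ in more than $s/30$ places,
2. any at most $s/30$ coordinates of a uniform word from $\mathcal C_u$ are independent and uniform.

Proof. Let $k=\lceil s/4\rceil$, and let $G_0,G_1$ be independent uniform $s\times k$ matrices over the field with two elements. For $u\in\{0,1\}^k$ put $\mathcal C_u=\{G_0y+G_1u:y\in\{0,1\}^k\}$.

At most $2^{0.22s}$ words have weight at most $s/30$. So property 1 fails with probability at most $2^{2k-0.78s}$. Property 2 holds unless some nonempty set of at most $s/30$ rows of $G_0$ has sum zero. This has probability at most $2^{0.22s-k}$. Both probabilities tend to zero. □

**One level.** A level with parameters $(s,B,M)$ has $s$ *groups*. Each group has two *halves*, numbered 0 and 1. Each half has $B$ *slots*, and each slot has $M$ pairs of components. The level thus contains $4sBM$ components.

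An *address* $a$ selects one component in every slot. We describe this selection by a pair (the *position*) and a member of that pair (the *side*). A *message* is an index $u$ from Lemma A.1. Given $(a,u)$, the signs are generated as follows.

- Draw a uniform word $\chi\in\mathcal C_u$.
- Independently for each group $p$, mark one uniformly chosen slot in its half $\chi_p$.
- Give the selected component the sign $+1$ in marked slots and $-1$ in all other slots. Give its partner the opposite sign.
- Give the remaining pairs independent uniform signs $(\beta,-\beta)$.

**Lemma A.2.** Let the address $a$ be uniform, and let $s,B$ exceed a suitable absolute constant. Then the law of the signs does not depend on $u$. If, moreover,

1. a procedure that is not told $a$ takes at most $T'$ observations from the level, in any number of stages,
2. $\gamma^2T'\le c_0\,sBM\log B$, with a sufficiently small absolute constant $c_0\le1$,

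then the joint laws of $(a,\text{record})$ under any two messages are at distance at most $2e^{-c_1s}$.

Proof. Given the word, the marks and the positions, the sides are uniform. So the $\beta$'s of all pairs are independent and uniform, and they are independent of the word, the marks and the positions. This proves the first assertion.

It also shows that the record is independent of the word, the marks and the positions, and that the joint law of the record and the positions does not depend on $u$. It remains to examine the sides.

*Few pairs are well known.* Call a pair *exposed* if its log-odds (13) satisfy $|Y|>\frac12\log B$. There are $2sBM$ pairs. At most a fraction $0.001$ of them are observed more than $N_0=500T'/(sBM)$ times.

Think of the coins of each pair as drawn in advance. By Doob's inequality, the maximum of $|Y|$ over the first $N_0$ coins has mean at most $\lambda(\gamma N_0+2\sqrt{N_0})$. We have $\gamma^2N_0\le500c_0\log B$. For small $c_0$, Markov's inequality shows that this maximum exceeds $\frac12\log B$ with probability at most $0.001$.

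These events are independent for different pairs. By Hoeffding's inequality, at most a fraction $0.003$ of the pairs are exposed, except with probability $e^{-c_1s}$.

*One group reveals little.* Condition on the record and the positions. Given $\chi$, the sides in different groups are independent. Those in group $p$ have a law $Q_{p,\chi_p}$ that depends on $\chi$ only through $\chi_p$. Let $Q_p$ be the law they would have if no slot were marked.

For $e\in\{0,1\}$, the density $dQ_{p,e}/dQ_p$ is the average of $B$ likelihood ratios, one for each slot of half $e$. Under $Q_p$ these ratios are independent and have mean 1. Each takes the values $e^{\pm Y}$, where $Y$ belongs to the selected pair.

If that pair is not exposed, the ratio has variance at most $\sqrt B$. In every case its mean absolute deviation is at most 2. Comparing both $Q_{p,0}$ and $Q_{p,1}$ with $Q_p$, we find that their distance $\theta_p$ satisfies
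$$\theta_p\le B^{-1/4}+B^{-1}\,\#\{\text{exposed selected pairs in group }p\}.\tag{14}$$

*The code hides the rest.* We can write $Q_{p,e}=(1-\theta_p)Q_p'+\theta_pQ'_{p,e}$ with probability measures $Q'_p$ and $Q'_{p,e}$. Let the random set $I$ contain each $p$ independently with probability $\theta_p$, independently of $\chi$. The sides can then be generated from $I$ and $(\chi_p)_{p\in I}$ alone.

If $|I|\le s/30$, the law of $(\chi_p)_{p\in I}$ does not depend on $u$, by Lemma A.1. So the distance to be estimated is at most $P\{|I|>s/30\}$.

Now condition on the record only. The positions are independent and uniform, so the events $\{p\in I\}$ remain independent. If at most a fraction $0.003$ of the pairs are exposed, (14) shows that $|I|$ has conditional mean at most $s(B^{-1/4}+0.006)\le s/60$. Hoeffding's inequality bounds the conditional probability of $|I|>s/30$ by $e^{-s/1800}$. We take $c_1\le1/1800$. □

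**The chain.** Let the assumptions of Proposition 1 hold. For $j=1,\dots,D$ put
$$D=2R+2,\qquad B=\lfloor l^{1/(5D)}\rfloor,\qquad s_j=B^{3(D+1-j)},\qquad M_j=\Bigl\lfloor\frac l{4DBs_j}\Bigr\rfloor,$$
$$T'=\frac{2T}D,\qquad\gamma^2=\frac{c_0\,l\log B}{16\,T},\qquad \eta=2e^{-c_1B^3}.$$
Since $D\le4(\log l)^{1/3}$, for large $l_0$ we have
$$\log B\ge\frac{\log l}{10D}\ge\frac{(\log l)^{2/3}}{40},\qquad B^2\ge8\log_2l,\qquad 4^D\eta\le\frac12.\tag{15}$$

Level $j$ has the parameters $(s_j,B,M_j)$. From $4DBs_1\le B^{5D}\le l$ we get $M_j\ge1$ and
$$\frac l{8D}\le s_jBM_j\le\frac l{4D}.$$
So the levels fit into $l$ components, and any unused component gets the sign $-1$. Also $\gamma\le\frac12$, and Lemma A.2 applies to each level, with a bound at most $\eta$.

By (15), level $j+1$ has at most $l^{2Bs_{j+1}}\le2^{s_j/4}$ addresses. We identify them with distinct messages of level $j$. For level $D$ we use two messages, called 0 and 1.

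Fix an address $a_1$ of the first level. In the experiment $\mathcal E_j(u)$, the addresses $a_2,\dots,a_j$ are independent and uniform, and $a_{j+1}=u$. Given these, the levels $i=1,\dots,j$ are generated independently, level $i$ from the address $a_i$ and the message $a_{i+1}$.

**Lemma A.3.** Let $J\subset\{1,\dots,D\}$ and $1\le j\le D$. If a procedure observing the levels $1,\dots,j$

1. never takes more than $T'$ observations from any level in $J$,
2. has $r<|J\cap\{1,\dots,j\}|$ stages,

then its records in $\mathcal E_j(u)$ and $\mathcal E_j(u')$ have laws at distance at most $\eta_j=(2^j-1)\eta$, for all messages $u,u'$.

Proof. We may assume that the procedure is deterministic. The assertion is trivial for $r=0$, and hence for $j=1$. Suppose that it holds for $j$, and consider $\mathcal E_{j+1}(u)$ with $r\ge1$. Let $\Xi$ be the array of all coins of level $j+1$, drawn in advance.

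We compare this experiment with a *cut* experiment. There the levels $1,\dots,j$ follow $\mathcal E_j(u^0)$ for a fixed message $u^0$, independently of $(a_{j+1},\Xi)$. The law of $(a_{j+1},\Xi)$ is unchanged. Once $(a_{j+1},\Xi)$ is fixed, our procedure becomes a procedure on the levels $1,\dots,j$. The two experiments then become $\mathcal E_j(a_{j+1})$ and $\mathcal E_j(u^0)$.

*Case $j+1\notin J$.* The induction hypothesis applies to all $r$ stages. So cutting changes the law of the record by at most $\eta_j$. In the cut experiment this law does not depend on $u$, by the first assertion of Lemma A.2. The required distance is therefore at most $2\eta_j$.

*Case $j+1\in J$.* The induction hypothesis applies to the first $r-1$ stages. Let $H$ consist of

- the address $a_{j+1}$,
- the record of the first $r-1$ stages,
- the coins taken from level $j+1$ in stage $r$.

The choice of observations in stage $r$ is determined by the earlier stages. So $H$ is a function of $a_{j+1}$, $\Xi$ and the record of the first $r-1$ stages. Cutting therefore changes the law of $H$ by at most $\eta_j$.

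In the cut experiment, the levels $1,\dots,j$ act only as independent randomization. By Lemma A.2, replacing $u$ by $u'$ then changes the law of $H$ by at most $\eta$. In the original experiments, the two laws of $H$ are thus at distance at most $2\eta_j+\eta=\eta_{j+1}$.

It remains to add the coins taken from the levels $1,\dots,j$ in stage $r$. Given $a_{j+1}$, the coin array of these levels is independent of $\Xi$, and its law does not involve $u$. Fixing the rest of $H$ only prescribes certain entries in each of the two arrays. So the conditional law of the remaining coins given $H$ does not depend on $u$, and adding them does not increase the distance. □

Proof of Proposition 1. Let $\Pi_u$, $u\in\{0,1\}$, be the law of the signs in $\mathcal E_D(u)$.

*The function $v$.* A *reading* consists of

- addresses $a_2',\dots,a_D'$, supplemented by $a_1'=a_1$ and $a'_{D+1}=1$,
- for each level $j$, a word $\chi^j$ from the set $\mathcal C_{a'_{j+1}}$ of that level,
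- for each group $p$ of level $j$, a component $i(j,p)$ that $a_j'$ selects in some slot of the half $\chi^j_p$.

We define
$$v(\mu)=\max_{\text{readings}}\ \frac1D\sum_{j=1}^D\frac1{s_j}\sum_{p=1}^{s_j}\mu_{i(j,p)}.$$
This function fulfils condition 1 of Definition 1.

*The gap.* Under $\Pi_1$, the true addresses, words and marked slots form a reading in which all signs are $+1$. So $v(\Delta b)=\Delta$.

Under $\Pi_0$, every reading has $a_1'=a_1$ and $a'_{D+1}\ne a_{D+1}$. Hence there is a level $j$ with $a_j'=a_j$ and $a'_{j+1}\ne a_{j+1}$. By Lemma A.1, the word $\chi^j$ differs from the true word in more than $s_j/30$ groups. In each of these groups the reading uses an unmarked slot at the true address, and so a sign $-1$. Therefore $v(\Delta b)\le\Delta-\Delta/(15D)$.

By (15) and the choice of $\gamma$, condition 2 holds with
$$\kappa=\frac\Delta{15D}\ge c\sqrt{\frac{l\log l}{R^3T}}.$$

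*The distance.* Take any $R$-stage procedure with budget $T$. Fewer than $D/2=R+1$ levels can receive more than $T'$ observations. Let $\hat J$ be the set of the first $R+1$ levels that receive at most $T'$. It is a function of the record.

For each set $J$ of $R+1$ levels, consider the procedure stopped before any stage that would exceed $T'$ on a level in $J$. The stopped procedure fulfils the assumptions of Lemma A.3 with $j=D$. Records with $\hat J=J$ have the same probabilities for the stopped and for the original procedure.

Summing over the at most $2^D$ sets $J$, we find that the laws of the original record under $\Pi_0$ and $\Pi_1$ are at distance at most $2^D\eta_D\le4^D\eta\le\frac12$. This is condition 3. □
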